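\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}

\title{The stationary generating function of a two-class constant retrial queue: never rational, but algebraic for a dense set of service time distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a single server system with two Poisson classes and two orbits with constant retrial rates. Primary customers, and customers from each of the two orbits, have their own general service time distributions. The stationary orbit lengths have so far been described through a Riemann boundary value problem, and we ask how simple their joint generating function can be. We assume that the system is stable and that service times are positive with finite means. We prove that the generating function is never rational. In contrast, for any fixed rates it is algebraic for a set of service time distributions that is dense in the Wasserstein distance, and on this set each boundary function involves a single square root. The resulting stationary distributions approximate that of every stable system in total variation. An explicit family with exponential service times is given as an illustration.
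\end{abstract}

\section{Introduction}
In a retrial queue, a blocked customer waits in an orbit and tries to reach the server again later; see \cite{pd} for a survey. Under the constant retrial policy, each non-empty orbit makes attempts at a fixed rate. With two orbits, the orbit lengths form a random walk in the quarter plane. Their generating function satisfies an equation with two unknown boundary functions, which are usually found from a boundary value problem \cite{cb,fi}.

\subsection{Related work}
Avrachenkov, Nain and Yechiali \cite{any} treated two orbits with a common exponential service time, and tail asymptotics for that model were obtained in \cite{slz}. Dimitriou \cite{dim} introduced the model studied here, which has three arbitrary service time distributions. His expression for the generating function uses Cauchy integrals and conformal mappings that must be computed from an integral equation. Stability of closely related models is treated in \cite{amn,bk}.

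Closed forms are better understood in families with finitely many parameters. Rational and algebraic solutions for walks with small steps are discussed in \cite[Ch.~4]{fim}, and a classical algebraic example is that of Flatto and Hahn \cite{fh}; see also \cite{bm}. For reflected Brownian motion in a wedge, such solutions are characterized by arithmetic relations between angles \cite{befhr,dm}. Chen, Boucherie and Goseling \cite{cbg} perturb a walk with small steps so that its invariant measure becomes a sum of geometric terms. General service times lead to unbounded jumps and to kernels that may be transcendental, so these results do not apply. Even bounded large jumps complicate the analytic method considerably \cite{fr}.

\subsection{Our contribution}
We examine how far the solution in \cite{dim} can be simplified. Let $\Pi(z_1,z_2)$ be the stationary generating function of the orbit lengths at service completions, in a stable system whose service times are positive with finite means.
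\begin{enumerate}
\item $\Pi$ is never rational (Theorem~\ref{t1}). In particular, no choice of rates and service times yields a finite sum of geometric terms. If the moment generating functions of the service times have open domains, then $\Pi(z,0)$ and $\Pi(0,z)$ cannot even both be rational.
\item Every stable system is a limit of systems with the same rates for which $\Pi$ is algebraic, and for which each of $\Pi(z,0)$, $\Pi(0,z)$ has the form
\[
R(z)+T(z)\sqrt{\frac{\zeta-z}{\zeta+1-z}},\qquad R,\ T\text{ rational},\quad\zeta>1.
\]
The stationary distributions converge in total variation (Corollary~\ref{c1}). Suppose in addition that the given transforms are rational and that the two orbit service densities are positive on $[0,\infty)$. Then only these two densities need to change, and any prescribed finite number of their moments can be kept (Theorem~\ref{t2}).
\end{enumerate}
Neither result requires symmetry or any relation between the rates beyond stability. To our knowledge, neither was known for this model.

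The second result uses the class dependence introduced in \cite{dim}. For each value of the argument of the service transforms, the kernel has two zeros and so imposes two conditions. There are also two orbit service transforms. We can therefore prescribe the boundary functions and solve for the transforms. The main difficulty is to make the solutions transforms of \emph{probability} distributions, and the square roots serve this purpose. The idea of changing a model to fit a solution appears in \cite{cbg}, and the reduction of this kernel to a quadratic is taken from \cite{dim}, which follows \cite{cb}. We do not use the boundary value solution itself.

Section~\ref{model} sets up the functional equation, and Section~\ref{gen} collects general facts. Section~\ref{rat} excludes rational solutions, and Section~\ref{alg} constructs algebraic ones. Sections~\ref{sym} and~\ref{num} give explicit examples. The lemmas are proved in the Appendix.

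\section{The model}\label{model}
Customers of class $j=1,2$ arrive in independent Poisson streams of rates $\lambda_j>0$. A customer who finds the server idle receives a service time distributed as $B_3$. Otherwise the customer joins orbit $j$. A non-empty orbit $j$ retries at exponential rate $\theta_j>0$, and an attempt that finds the server idle starts a service distributed as $B_j$. Service times are independent and almost surely positive. Write $\beta_j(y)=\E e^{-yB_j}$ and $\bar b_j=\E B_j<\infty$, and put
\[
\lambda=\lambda_1+\lambda_2,\qquad\theta=\theta_1+\theta_2,\qquad\rho_j=\lambda_j\bar b_j,\qquad\rho=\rho_1+\rho_2.
\]
We assume throughout the stability condition (see Lemma~\ref{l1})
\begin{equation}\label{stab}
\rho+\lambda\lambda_j\bar b_3/\theta_j<1,\qquad j=1,2.
\end{equation}

Delete the service periods from the time axis. The orbit lengths then form an irreducible Markov chain $X=(X_1,X_2)$ with bounded rates. It jumps by $A_3$ at rate $\lambda$, and by $A_j-\mathbf e_j$ at rate $\theta_j\mathbf 1_{X_j>0}$. Here $\mathbf e_j$ is the $j$th unit vector, and $A_j$ has generating function $\beta_j(y)$, where
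\begin{equation}\label{line}
y=\lambda_1(1-z_1)+\lambda_2(1-z_2).
\end{equation}
Let $F(z_1,z_2)$ be the stationary generating function of $X$. Put $f_1=f_1(z_1)=F(z_1,0)$ and $f_2=f_2(z_2)=F(0,z_2)$. Weighting each state by its total jump rate gives
\begin{equation}\label{pi}
\Pi=\text{const}\cdot\big[(\lambda+\theta)F-\theta_1f_2-\theta_2f_1\big].
\end{equation}
Thus $\Pi(z,0)$ and $\Pi(0,z)$ are non-constant affine functions of $f_1(z)$ and $f_2(z)$, respectively. It follows that $\Pi$ is rational, or algebraic, exactly when $F$ is.

The balance equations of $X$ are equivalent to
\begin{equation}\label{fe}
KF=N,
\end{equation}
where, with $\beta_j=\beta_j(y)$ and $\Delta=\theta+\lambda(1-\beta_3)$,
\begin{align*}
K&=\Delta z_1z_2-\theta_1\beta_1z_2-\theta_2\beta_2z_1,\\
N&=\theta_1(z_1-\beta_1)z_2f_2+\theta_2(z_2-\beta_2)z_1f_1.
\end{align*}
With $F_1=(F-f_2)/z_1$ and $F_2=(F-f_1)/z_2$, this can also be written as
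\begin{equation}\label{fe2}
\Delta F-\theta_1f_2-\theta_2f_1=\theta_1\beta_1F_1+\theta_2\beta_2F_2.
\end{equation}
For fixed $y$, let $\ell_y$ be the complex line \eqref{line}. If $\Delta(y)\ne0$, which holds for $\Re y\ge0$, the kernel $K$ is a polynomial of degree two on $\ell_y$. We call its two zeros $z^\pm=(z_1^\pm,z_2^\pm)$ the \emph{zeros over $y$}.

\section{General results}\label{gen}
Convergence of service time distributions will mean convergence in the Wasserstein distance $W_1$, that is, weak convergence together with convergence of the means. The stability criterion below is of a known type \cite{amn,bk}. We include its short proof because the other assertions use the same Lyapunov function.

\begin{lemma}\label{l1}
(i) $X$ is ergodic if and only if \eqref{stab} holds. Under \eqref{stab}, its stationary distribution depends continuously, in total variation, on the service time distributions.

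(ii) There are random variables $Y_1,Y_2\ge0$ such that
\[
F(z_1,z_2)=\E\exp\{-\lambda_1(1-z_1)Y_1-\lambda_2(1-z_2)Y_2\}.
\]
Hence \eqref{fe} and \eqref{fe2} hold for $\Re z_1,\Re z_2\le1$. If the service times have finite exponential moments, then $F$ is holomorphic in $\{\Re z_1,\Re z_2<1+\eta\}$ for some $\eta>0$.
\end{lemma}

\begin{lemma}\label{l2}
The limits $f_j(-\infty)$ exist and are positive. For all large real $y$, the zeros over $y$ are distinct and real, their coordinates are non-zero and less than $1$, and
\[
F_1(z^+)F_2(z^-)-F_2(z^+)F_1(z^-)\ne0.
\]
\end{lemma}

We shall identify stationary distributions by the following \emph{verification principle}. Let $f_1,f_2$ be any functions that are holomorphic near the closed unit disc and not both zero. Form $N$ with them, and suppose that $N/K$ is holomorphic near the closed unit bidisc. Setting $z_2=0$ or $z_1=0$ shows that $f_1,f_2$ are the boundary functions of $N/K$. Its coefficients are therefore a non-zero, absolutely summable solution of the balance equations. Since $X$ is irreducible with bounded rates, $N/K$ is a constant multiple of $F$.

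\section{Exclusion of rational solutions}\label{rat}
\subsection{Preliminary analysis}
In this subsection we assume that
\begin{equation}\label{open}
\{t\in\mathbb R:\E e^{tB_j}<\infty\}\text{ is open for }j=1,2,3.
\end{equation}
This holds for bounded and gamma service times. It also holds when the transforms are rational, because a finite abscissa of convergence is a singularity, and hence a pole.

We work on the real zero set of the kernel, as is common in the study of tail asymptotics \cite{miy}. Put $t=-y$ and $m_j(t)=\E e^{tB_j}$. Let $\mathcal D$ be the set of $z\in(0,\infty)^2$ at which all three $m_j(t)$ are finite. On $\mathcal D$ define
\[
a_j=\theta_j(1-m_j/z_j)\quad(j=1,2),\qquad a_3=\lambda(1-m_3),\qquad\kappa=a_1+a_2+a_3.
\]
Then $K=z_1z_2\kappa$ and $N=z_1z_2(a_1f_2+a_2f_1)$. Let $O=\{z\in\mathcal D:\kappa=0\}$.

\begin{lemma}\label{l3}
The function $\kappa$ tends to $-\infty$ at the boundary of $\mathcal D$ and at infinity. The set $O$ is a simple closed analytic curve through $(1,1)$. Each horizontal or vertical line meets it in zero or two points, counted with multiplicity. For $j=1,2$, the restriction of $a_j$ to $O\setminus\{(1,1)\}$ has exactly one zero $P_j$. This zero is simple, and $t(P_j)>0$.
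\end{lemma}

For $t>0$ put
\[
v_j=\frac{\lambda_jz_j}{\theta_j},\qquad
L(t)=\frac{t-\lambda_1(m_1-1)-\lambda_2(m_2-1)}{\lambda(m_3-1)}.
\]
Direct substitution gives
\begin{equation}\label{key}
v_1a_1+v_2a_2=-La_3,\qquad\text{and hence}\qquad L\kappa=(L-v_1)a_1+(L-v_2)a_2.
\end{equation}
At $P_2$ we have $a_1=-a_3>0$, and at $P_1$ we have $a_2=-a_3>0$. Therefore
\begin{equation}\label{LP}
L=v_1\text{ at }P_2,\qquad L=v_2\text{ at }P_1.
\end{equation}
Each $(m_j(t)-1)/t$ is positive and strictly increasing, so
\begin{equation}\label{mono}
L(t)>L(t')\quad\text{if }0<t<t'\text{ and at least one of }L(t),L(t')\text{ is positive}.
\end{equation}

\subsection{The poles of the boundary functions}
\begin{theorem}\label{t1}
Assume \eqref{stab}.

(a) If \eqref{open} holds, then $\Pi(z,0)$ and $\Pi(0,z)$ are not both rational.

(b) For arbitrary positive service times with finite means, $\Pi(z_1,z_2)$ is not rational.
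\end{theorem}

\begin{proof}
(a) Suppose that $f_1$ and $f_2$ are rational. By Lemma~\ref{l1}, equation \eqref{fe} holds near $(1,1)$. Analytic continuation along $O$ gives
\begin{equation}\label{ratio}
f_1/f_2=-a_1/a_2\quad\text{on }O.
\end{equation}
This ratio has a simple zero at $P_1$, a simple pole at $P_2$, and no other zero or pole on $O$.

Let $c_j\in(1,\infty]$ be the radius of convergence of $f_j$. If finite, it is a pole by Pringsheim's theorem. Let $Q=(0,c_1)\times(0,c_2)$, with corner $C=(c_1,c_2)$. In $Q$ both $f_j$ are finite and positive, so
\begin{equation}\label{sign}
a_1a_2<0\quad\text{on }(O\cap Q)\setminus\{(1,1)\}.
\end{equation}
On one side of $P_2$, the curve $O$ has an arc on which $a_1,a_2>0$. Hence the component $\Gamma$ of $O\cap Q$ containing $(1,1)$ is an arc with two distinct end points. By \eqref{ratio},
\begin{equation}\label{edge}
\text{a point of $O$ with $z_1=c_1$ and $z_2<c_2$ must be $P_2$}.
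\end{equation}
Similarly, a point of $O$ with $z_2=c_2$ and $z_1<c_1$ must be $P_1$. At most one end of $\Gamma$ is $C$. After exchanging the classes if necessary, we may assume that $P_1$ is an end of $\Gamma$, with $z_2(P_1)=c_2$ and $z_1(P_1)<c_1$.

Count the poles of $f_1(z_1)$ and of $f_2(z_2)$ on $O$, with multiplicity. Both counts are even by Lemma~\ref{l3}. Their contributions agree away from $P_1$ and $P_2$. At $P_1$, the function $f_2$ contributes one pole and $f_1$ contributes none. The contributions at $P_2$ must therefore differ, so $f_1$ has a pole there. In particular,
\begin{equation}\label{par}
c_1\le z_1(P_2).
\end{equation}

Along the top edge of $Q$, the sum $a_2+a_3$ strictly decreases as $z_1$ increases, and it vanishes at $P_1$. Together with \eqref{LP} and \eqref{mono}, this gives
\begin{equation}\label{corner}
\text{if $C\in\mathcal D$ and $\kappa(C)\ge0$, then $a_1>0$ and $L<v_2$ at $C$}.
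\end{equation}
There are two possibilities for the other end of $\Gamma$.

\emph{Case 1: it is $P_2$, with $z_1(P_2)=c_1$ and $z_2(P_2)<c_2$.} The pole of $f_1$ at $P_2$ is simple on $O$, so $O$ crosses the right edge of $Q$ transversally. By \eqref{edge}, $\kappa$ has no other zero on that edge below $C$. Since $\kappa\to-\infty$ at the boundary of $\mathcal D$, it is negative below $P_2$ and positive between $P_2$ and $C$. In particular $C\in\mathcal D$ and $\kappa(C)\ge0$.

Now \eqref{corner} and its counterpart for the right edge give $a_1,a_2>0$ and $L<\min(v_1,v_2)$ at $C$. The first identity in \eqref{key} gives $L>0$ at $C$. The second then gives $\kappa(C)<0$, a contradiction.

\emph{Case 2: it is $C$.} Then $\kappa(C)=0$, so \eqref{corner} applies, and \eqref{sign} gives $a_2(C)\le0$. By \eqref{key}, \eqref{par} and \eqref{LP},
\[
L(t(C))\le v_1(C)\le v_1(P_2)=L(t(P_2)).
\]
Thus $t(P_2)\le t(C)$ by \eqref{mono}. As a function of $(z_1,t)$, the sum $a_1+a_3$ is strictly increasing in $z_1$ and strictly decreasing in $t$. Therefore
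\[
0=(a_1+a_3)(P_2)\ge(a_1+a_3)(C)=-a_2(C)\ge0,
\]
which forces $P_2=C$.

We claim that $\partial\kappa/\partial z_2<0$ at $C$. If $\partial a_2/\partial z_2\le0$, this follows from $\partial(a_1+a_3)/\partial z_2<0$. Otherwise, differentiating \eqref{key} at $C$ gives
\[
L\,\frac{\partial\kappa}{\partial z_2}=\lambda_2L'a_1+(L-v_2)\frac{\partial a_2}{\partial z_2}<0,
\]
where $L=v_1>0$. This proves the claim. Hence $\kappa>0$ just below $C$, and $\kappa$ has a zero further down the right edge. This contradicts \eqref{edge} and $P_2=C$.

(b) Suppose that $F$ is rational, and regard it as a rational function of $(y,z_1)$. For all but finitely many $y>0$, equations \eqref{fe} and \eqref{fe2} hold identically on $\ell_y$. Letting $z_1\to\infty$ on $\ell_y$ in \eqref{fe} gives
\[
\Delta(y)\lim_{z_1\to\infty}F=\theta_1f_2(\infty)+\theta_2f_1(\infty).
\]
The right side is positive by Lemma~\ref{l2}, and the limit on the left is rational in $y$. Hence $\beta_3$ is rational.

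By Lemma~\ref{l2}, $F_1/F_2$ is not a function of $y$ alone. Dividing \eqref{fe2} by $F_2$ and differentiating in $z_1$ with $y$ fixed therefore shows that $\beta_1$ is rational. The same holds for $\beta_2$. So \eqref{open} holds, and (a) gives a contradiction.
\end{proof}

\section{Algebraic solutions for the asymmetrical system}\label{alg}
Until Theorem~\ref{t2}, we assume that $\beta_1,\beta_2,\beta_3$ are rational, and that the densities $b_1,b_2$ of $B_1,B_2$ are positive on $[0,\infty)$. These densities are continuous, and $\beta_j(\infty)=0$.

\subsection{Analysis of the kernel}
Over $y=\infty$, the zeros of the kernel are understood to be $(0,\infty)$ and $(\infty,0)$. Neighbourhoods are taken in the Riemann sphere. A set is called symmetric if it is invariant under complex conjugation.

\begin{lemma}\label{l4}
(i) For fixed $z_1$ with $\Re z_1>1$, the kernel, as a function of $y$, has at most one zero in $\Re y\ge0$. Such a zero is simple and has $|z_2|<1$.

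(ii) For every small $\eps>0$, the zeros over $-\eps$ are real and distinct. Label them so that $z_1^+>z_1^-$, and put $\zeta_1=z_1^+$ and $\zeta_2=z_2^-$. Then $\zeta_1>1$, and $dz_1^+/dy<0$ at $y=-\eps$. No other zero over $\Re y\ge-\eps$ has its first coordinate in $[\zeta_1,\infty)$.

The same assertions hold with the classes, and the signs $\pm$, exchanged.
\end{lemma}

\begin{lemma}\label{l5}
Each $f_j$ extends to a single-valued meromorphic function on a symmetric open set $\Omega_j$ containing the closed unit disc and $\infty$. There is a connected neighbourhood $\mathcal U$ of $\{\Re y\ge0\}\cup\{\infty\}$ over which both zeros lie in $\Omega_1\times\Omega_2$ and satisfy $N=0$, as an identity between meromorphic functions. On neither branch of the zeros is $z_j$ constant or $z_j-\beta_j$ identically zero, for $j=1,2$.
\end{lemma}

\subsection{Solution of the functional equation for the service transforms}
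Fix an integer $n\ge1$, the number of moments to be preserved. We keep $\beta_3$ unchanged and write $\beta=(\beta_1,\beta_2)$.

\paragraph{The two equations.}
For $w\in\C^2$, let $K(z;w)$ and $N(z;w)$ be $K$ and $N$ with $\beta$ replaced by $w$. Let $z^\pm(y,w)$ be the zeros of $K(\cdot\,;w)$ on $\ell_y$. Define
\[
H(y,w)=\begin{pmatrix}N(z^+(y,w);w)\\N(z^-(y,w);w)\end{pmatrix},\qquad
J(y)=\partial_wH(y,\beta(y)).
\]
The labelling of the zeros is local, and changing it only exchanges the two rows. By Lemma~\ref{l5}, $H(y,\beta(y))=0$.

Where $F$ is defined, \eqref{fe} gives
\[
N(z;w)-K(z;w)F(z)=z_1z_2\big[\theta_1(w_1-\beta_1)F_1+\theta_2(w_2-\beta_2)F_2\big].
\]
For large real $y$, the rows of $J$ are therefore the values of $z_1z_2(\theta_1F_1,\theta_2F_2)$ at $z^\pm$. By Lemma~\ref{l2}, the meromorphic function $(\det J)^2$ on $\mathcal U$ is not identically zero.

Let $\mathcal Y$ consist of $0$, $\infty$, and those $y$ with $\Re y\ge0$ at which the two zeros coincide, $\det J$ vanishes, or some $z_j^\pm$ is a pole of $f_j$. This set is finite and symmetric. Shrink $\mathcal U$ so that it contains no other points of these kinds, no zero of $\Delta$, and no pole of any $\beta_j$. Choose $\eps>0$ as in Lemma~\ref{l4}(ii) so that
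\[
S=\{\Re y\ge-\eps\}\cup\{\infty\}\subset\mathcal U,\qquad\text{and}\qquad z_2^+\ne\beta_2,\quad z_1^-\ne\beta_1\quad\text{at }y=-\eps.
\]

Let $d=d(y)$ be the chordal distance from $y$ to $\mathcal Y$. Near a point of $\mathcal Y$, the zeros and the entries of $J$ are meromorphic in the square root of a local coordinate. Consequently the distance between the zeros, their distances from the poles of the $f_j$, and $|\det J|$ are bounded below by a power of $d$. By the quadratic formula, restricting $|w-\beta(y)|$ to a sufficiently high power of $d$ moves the zeros by less than any prescribed power of $d$.

Hence there are an integer $M\ge2$ and constants $c,C>0$ with the following property. For $y\notin\mathcal Y$ near $\mathcal Y$, and $|w-\beta(y)|\le cd^M$, the zeros $z^\pm(y,w)$ are distinct, $H$ is holomorphic, and
\begin{equation}\label{bounds}
|H|+\|J^{-1}\|\le Cd^{-M},\qquad|z^\pm(y,w)|\le Cd^{-1}.
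\end{equation}
Moreover, each of these zeros lies within chordal distance $Cd^{1/2}$ of a zero over $\mathcal Y$. Put $\nu=12M+2n+4$.

\paragraph{The new boundary functions.}
Let $Z_j$ be the set of $j$th coordinates of the zeros over $\mathcal Y\cup\{-\eps\}$, with $\zeta_j$ removed. It is finite and symmetric, contains $\infty$, and misses $[\zeta_j,\infty)$. Put
\[
p_j(z)=\frac{\zeta_j-z}{\zeta_j+1-z},\qquad
q_j(z)=(z-\zeta_j-1)^{-\nu|Z_j|}\prod_{a\in Z_j\setminus\{\infty\}}(z-a)^\nu.
\]
The real rational function $q_j$ vanishes to order $\nu$ at every point of $Z_j$, and $q_j(\zeta_j)\ne0$. The principal power $p_j^{3/2}$ is holomorphic off the cut $[\zeta_j,\zeta_j+1]$.

Choose a compact symmetric set $E_j\subset\Omega_j\setminus\{\zeta_j+1\}$ whose interior contains the closed unit disc and the $j$th coordinates of all zeros over $S$. Lemmas~\ref{l4} and~\ref{l5} allow this choice.

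Let $\gamma>0$ be small. Runge's theorem states that a function holomorphic near a proper compact subset of the sphere is a uniform limit there of rational functions. Apply it to $f_j/(q_jp_j^2)$, after subtracting the principal parts at its finitely many poles in $E_j$, and then symmetrize. This gives a real rational function $R_j$ such that
\[
R_j=f_j+\gamma q_jp_j^2e_j,
\]
where $e_j$ is holomorphic near $E_j$ and $|e_j|\le1$ on $E_j$. With real constants $\chi_j$ to be chosen below, define
\begin{equation}\label{newf}
\tilde f_j=R_j+\gamma\chi_jq_jp_j^{3/2}=f_j+\gamma q_j\big(\chi_jp_j^{3/2}+e_jp_j^2\big).
\end{equation}
Let $\tilde H$ be $H$ with $f_j$ replaced by $\tilde f_j$. We now solve $\tilde H(y,w)=0$ for $w$. All constants and $O$-terms below are independent of $\gamma$.

\paragraph{The solution near $-\eps$.}
Substitute $y=-\eps+u^2$ and $w=\beta(y)+u^3\omega$, with $|\omega|\le1$. By Lemma~\ref{l4}(ii),
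\[
p_1(z_1^+(y,w))=u^2(\alpha_1+O(u)),\qquad\alpha_1>0.
\]
Its power $3/2$ therefore has the branch $u^3(\alpha_1+O(u))^{3/2}$, which is holomorphic in $(u,\omega)$ for small $u$. This is the principal branch when $|\arg u|\le\pi/3$. The other coordinate $z_2^+(y,w)$ is within $O(u^2)$ of a point of $Z_2$, so $q_2(z_2^+)=O(u^4)$. The corresponding statements hold at $z^-$. Consequently
\[
u^{-3}\tilde H=J(-\eps)\,\omega+\gamma\begin{pmatrix}\chi_1\sigma_1\\\chi_2\sigma_2\end{pmatrix}+O\big(|u|(|\omega|+\gamma)\big),
\]
with a remainder holomorphic in $(u,\omega)$. Here
\[
\sigma_1=\theta_2(z_2^+-\beta_2)\big|_{y=-\eps}\;\zeta_1q_1(\zeta_1)\alpha_1^{3/2}
\]
is real and non-zero, and so is its counterpart $\sigma_2$. The matrix $J(-\eps)$ is real and invertible.

Choose the $\chi_j$ so that $(\chi_1\sigma_1,\chi_2\sigma_2)^{\mathsf T}=-J(-\eps)(1,1)^{\mathsf T}$. By Cauchy's estimate, the remainder has Lipschitz constant $O(u)$ on $|\omega|\le1/2$. For small $\gamma$, the contraction principle gives a holomorphic solution $\omega(u)$ on a disc $|u|<u_0$, where $u_0^2<\eps/2$ is independent of $\gamma$. The corresponding $w=\tilde\beta$ satisfies
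\begin{equation}\label{local}
\tilde\beta_j-\beta_j=\gamma u^3(1+O(u)),\qquad j=1,2.
\end{equation}

\paragraph{The solution elsewhere.}
Take a compact neighbourhood $S'\subset\mathcal U$ of $S\setminus\{|y+\eps|<u_0^2/4\}$. Choose it so small that the $j$th coordinates of the zeros over $S'$ lie in the interior of $E_j$ and off the cut. For small $c$, the same is true of $z^\pm(y,w)$ when $|w-\beta(y)|\le cd^M$.

By compactness, \eqref{bounds} holds on all of $S'\setminus\mathcal Y$ after changing $c$ and $C$, with the same $M$. Since $q_j$ vanishes to order $\nu$ on $Z_j$,
\[
|\tilde H-H|\le C\gamma d^{\nu/2-M}.
\]
Consider $\Phi(w)=w-J(y)^{-1}\tilde H(y,w)$, which does not depend on the labelling of the zeros. On the ball $|w-\beta(y)|\le c'd^{4M}$, with $c'$ small, Cauchy's estimates give
\[
\|\Phi'(w)\|\le Cd^{-M}\big(d^{-3M}c'd^{4M}+\gamma d^{\nu/2-2M}\big),\qquad
|\Phi(\beta)-\beta|\le C\gamma d^{4M+n+2}.
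\]
Fix a small $c'$ and then take $\gamma$ small. The map $\Phi$ sends the ball into itself and has Lipschitz constant at most $1/2$. Its unique fixed point $\tilde\beta(y)$ is holomorphic in $y$, the matrix $\partial_w\tilde H$ is invertible there, and
\begin{equation}\label{global}
|\tilde\beta(y)-\beta(y)|\le C\gamma\,d(y)^{n+2}.
\end{equation}
The singularities at $\mathcal Y$ are therefore removable. Using high-order contact to overcome a degenerate Jacobian is the device behind Tougeron's implicit function theorem \cite{tou}.

Put $s=y+\eps$. Fix $0<\tau<u_0^2/8$ so that the points with $\Re s\ge-\tau$ and $|s|\ge u_0^2/4$ lie in the interior of $S'$. Those among them with $|s|<u_0^2$ have $|\arg\sqrt s|\le\pi/3$. At these points, for small $\gamma$, the solution \eqref{local} lies in the ball just considered, so the two solutions agree.

We have thus defined $\tilde\beta$ on $\{\Re s\ge-\tau\}\setminus[-\tau,0]$, with boundary values on both sides of the cut. By uniqueness, $\tilde\beta$ commutes with complex conjugation.

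\paragraph{Positivity.}
Regard $g_j=(\tilde\beta_j-\beta_j)/\gamma$ as a function of $s$. By \eqref{local} and \eqref{global}, it is $O((1+|s|)^{-2})$ on this slit half-plane, and it equals $s^{3/2}(1+O(|s|^{1/2}))$ near $0$. It is therefore the Laplace transform of the real function
\[
\phi_j(x)=\frac1{2\pi i}\int_{\Re s=0}e^{sx}g_j(s)\,ds,\qquad x\ge0,
\]
and $|\phi_j|\le C$. Move the contour to $\Re s=-\tau$, with a loop around the cut. As $x\to\infty$, this gives
\[
\phi_j(x)=\frac1\pi\int_0^\tau e^{-xr}r^{3/2}\big(1+O(r^{1/2})\big)\,dr+O(e^{-\tau x})
=\frac{\Gamma(5/2)}{\pi}\,x^{-5/2}+O(x^{-3}).
\]
Hence $\phi_j(x)>0$ for $x\ge x_0$, with $x_0$ independent of $\gamma$. On $[0,x_0]$, the density $b_j$ has a positive minimum. So for small $\gamma$,
\[
\tilde b_j(x)=b_j(x)+\gamma e^{-\eps x}\phi_j(x)
\]
is positive on $[0,\infty)$, and its Laplace transform is $\tilde\beta_j$. Since $0\in\mathcal Y$, \eqref{global} shows that $\tilde b_j$ has mass one and the same first $n$ moments as $b_j$. In particular, \eqref{stab} still holds.

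\paragraph{Identification of the solution.}
Form $\tilde K$ and $\tilde N$ with $\tilde\beta_1,\tilde\beta_2,\beta_3$ and $\tilde f_1,\tilde f_2$. Both are holomorphic near the closed unit bidisc. A zero of $\tilde K$ over $y\notin\mathcal Y$ is simple on $\ell_y$, and $\tilde N$ vanishes at every such zero because $\tilde H(y,\tilde\beta(y))=0$. Thus $\tilde N/\tilde K$ is holomorphic except possibly at the finitely many zeros over $\mathcal Y$. Isolated singularities in two variables are removable by Hartogs' theorem. The verification principle now shows that $\tilde N/\tilde K$ is a multiple of the stationary generating function of the new system.

Finally, the components of $\tilde H$ are algebraic functions of $(y,w)$, by the first expression in \eqref{newf}. We use the algebraic implicit function theorem \cite[Section~5.4]{ber}: if $\tilde H$ is holomorphic and algebraic and $\partial_w\tilde H$ is invertible, then the local solution of $\tilde H=0$ is algebraic. So $\tilde\beta$, and with it $\tilde N/\tilde K$, is algebraic. In view of \eqref{pi} and \eqref{newf}, we have proved the following.

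\begin{theorem}\label{t2}
Assume \eqref{stab}. Suppose that $\beta_1,\beta_2,\beta_3$ are rational and that the densities $b_1,b_2$ are positive on $[0,\infty)$. There are $\eps>0$ and $\zeta_1,\zeta_2>1$ such that, for every $n\ge1$ and $\delta>0$, there exist probability densities $\tilde b_1,\tilde b_2$ with the following properties.
\begin{enumerate}
\item $|\tilde b_j(x)-b_j(x)|\le\delta e^{-\eps x}$ for $x\ge0$, and the first $n$ moments of $\tilde b_j$ and $b_j$ agree.
\item The Laplace transforms of $\tilde b_1$ and $\tilde b_2$ are algebraic.
\item The system with orbit service densities $\tilde b_1,\tilde b_2$, and with the same rates and the same $B_3$, is stable and has an algebraic generating function $\tilde\Pi$. The functions $\tilde\Pi(z,0)$ and $\tilde\Pi(0,z)$ belong to
\[
\mathbb R(z)+\mathbb R(z)\sqrt{\frac{\zeta_j-z}{\zeta_j+1-z}}
\]
for $j=1$ and $j=2$, respectively.
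\end{enumerate}
\end{theorem}

\begin{corollary}\label{c1}
Consider any system satisfying \eqref{stab}, with positive service times of finite mean. There is a sequence of stable systems with the same rates, whose generating functions are algebraic with boundary functions as in Theorem~\ref{t2}, such that the service time distributions converge in $W_1$ to the given ones. Their stationary distributions at service completions converge in total variation to that of the given system.
\end{corollary}

\begin{proof}
Finite mixtures of Erlang distributions are dense in $W_1$. Adding a small exponential component makes their densities positive on $[0,\infty)$. Condition \eqref{stab} survives small changes of the means. Apply Theorem~\ref{t2} to each approximating system, with $\delta/\eps^2$ tending to zero. Lemma~\ref{l1}(i) and \eqref{pi} give the last assertion.
\end{proof}

The dense set cannot be replaced by the set of all distributions. If $B_1,B_2,B_3$ have a common transform, then \eqref{fe2} expresses it rationally through $z_1,z_2,F,f_1,f_2$. Thus $\Pi$ is transcendental whenever this transform is, for example when the service time is deterministic.

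\section{Explicit expressions for a completely symmetrical model}\label{sym}
The following family shows that, under the hypotheses of Theorem~\ref{t1}(a), both boundary functions can be algebraic of degree two. It lies within the model of \cite{any}. Square-root solutions of a similar kind occur for reflected Brownian motion \cite{befhr}.

\begin{proposition}\label{p1}
Let $\lambda_1=\lambda_2=\lambda/2$ and $\theta_1=\theta_2=\theta/2$, and let all service times be exponential with rate $\mu$. If $\theta^2>2\lambda^2$ and $4\lambda\mu(\lambda+\theta)=\theta(2\lambda+\theta)^2$, then the system is stable and
\begin{equation}\label{expl}
f_1(z)=f_2(z)=\mathrm{const}\cdot\sqrt{\frac{(2\lambda+\theta)^2-2\lambda^2z}{\theta^2-2\lambda^2z}},\qquad
f_j(1)=1-\frac{\lambda^2}{\theta(\mu-\lambda)}.
\end{equation}
\end{proposition}

\begin{proof}
Put $k=1+2\lambda/\theta$, $\alpha=(k-1)^2/(2k^2)$ and $r=\lambda(\lambda+\theta)/(\theta\mu)$. The hypotheses give $k^2\alpha<1$ and $r=(k^2-1)^2/(4k^2)<1$. The inequality $r<1$ is \eqref{stab}. Writing $\beta_1=\mu/(\mu+y)$, we have
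\[
K=\tfrac12\theta\beta_1K_0,\qquad K_0=z_1z_2\big(2+2r-r(z_1+z_2)\big)-z_1-z_2.
\]
Here $L=\mu/\lambda-(z_1+z_2)/2$. The functions $l_j=L-v_j$ are
\[
l_1=\frac{k+1}{2r}-\frac{kz_1+z_2}2,\qquad l_2=\frac{k+1}{2r}-\frac{z_1+kz_2}2,
\]
and they do not vanish on the closed unit bidisc.

Take as candidates $f_j=\sqrt{(1-\alpha z_j)/(1-k^2\alpha z_j)}$. The second identity in \eqref{key}, now an identity of rational functions, gives
\begin{equation}\label{div}
l_2N=LKf_1-\tfrac12\theta z_2(z_1-\beta_1)(l_1f_1-l_2f_2).
\end{equation}
Expanding both sides verifies that
\begin{equation}\label{poly}
(1-\alpha z_1)(1-k^2\alpha z_2)\,l_1^2-(1-\alpha z_2)(1-k^2\alpha z_1)\,l_2^2
=\frac{(k-1)^3}{4(k+1)}(z_2-z_1)K_0.
\end{equation}
So $l_1f_1/(l_2f_2)=\pm1$ on the zero set of $K_0$ in the closed bidisc.

This zero set is connected. Indeed, by the maximum principle each component reaches $|z_1|=1$ or $|z_2|=1$. For $|z_1|=1$ and $z_1\ne1$, Rouch\'e's theorem gives exactly one root in the unit disc of
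\[
rz_2^2-(2+2r-rz_1-1/z_1)z_2+1=0.
\]
It is continuous in $z_1$ and tends to $1$ as $z_1\to1$, where the roots are $1$ and $1/r$. The same holds with the variables exchanged.

The ratio equals $1$ at $(1,1)$, and hence on the whole zero set. Therefore $l_1f_1+l_2f_2\ne0$ near that set, and \eqref{poly} shows that $(l_1f_1-l_2f_2)/K_0$ is holomorphic. By \eqref{div}, so is $N/K$, and the verification principle applies. The value of $f_j(1)$ follows from \eqref{flow} in the Appendix.
\end{proof}

\section{A numerical example}\label{num}
The values $\lambda=3$, $\theta=6$, $\mu=8$ satisfy the hypotheses of Proposition~\ref{p1}. They give
\[
F(z,0)=F(0,z)=\frac{\sqrt7}{10}\sqrt{\frac{8-z}{2-z}}.
\]
Given that the server is idle, each orbit is empty with probability $0.7$. Both are empty with probability $\sqrt7/5\approx0.529$, whereas independence would give $0.49$. By \eqref{pi}, a departing customer leaves an empty system with probability $\Pi(0,0)=\sqrt7/8\approx0.331$. These exact values can serve as a test for numerical solutions of the boundary value problem.

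\section{Conclusion and future work}
For a stable two-orbit system with positive service times of finite mean, the solution of the functional equation never reduces to a rational function. It reduces to an algebraic function after an arbitrarily small change of the service time distributions.

The construction is an existence proof. It starts from the boundary functions of the unperturbed system, and we have not bounded the degrees needed for a given accuracy. We also leave open whether both boundary functions can be rational when \eqref{open} fails. Finally, the method uses the fact that a fixed $y$ imposes only two conditions. With three or more orbits the zeros over $y$ form a variety of positive dimension, and we do not know whether algebraic solutions exist at all.

\section*{Appendix}
\paragraph{Proof of Lemma \ref{l1}.}
(i) In equilibrium, balancing the input and output rates of the orbits gives
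\begin{equation}\label{flow}
(1-\rho)\,\theta_jP(X_j>0)=\lambda\lambda_j\bar b_3,\qquad j=1,2.
\end{equation}
So \eqref{stab} is necessary. For sufficiency, put
\[
V_1(x)=(1-\rho_2)\frac{x_1}{\lambda_1}+\rho_2\frac{x_2}{\lambda_2},\qquad
V_2(x)=\rho_1\frac{x_1}{\lambda_1}+(1-\rho_1)\frac{x_2}{\lambda_2}.
\]
The drift of $V_j$ is $\lambda\bar b_3-(1-\rho)(\theta_j/\lambda_j)\mathbf 1_{x_j>0}$, which is negative when $x_j>0$. On the axis $x_1=0$ we have $V_1/V_2=\rho_2/(1-\rho_1)<1$, and symmetrically on the other axis.

Let $V=(V_1^p+V_2^p)^{1/p}$ with $p$ large. Then the scalar product of $\nabla V$ with the drift vector is at most some $-c<0$ at every non-zero state. Since $V$ is homogeneous of degree one and smooth away from $0$, its drift is at most $-c/2$ outside a finite set. Foster's criterion gives ergodicity. If the jumps have exponential moments, then $e^{aV}$ satisfies a geometric drift inequality for small $a>0$, so the stationary distribution has an exponential moment.

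Now take a convergent sequence of service time distributions whose limit satisfies \eqref{stab}. The jumps are uniformly integrable. After decreasing $c$, the same $V$ and $c$ work for all late members of the sequence. Let $\psi$ be smooth and convex, with $\psi'=0$ on $[0,1]$ and $\psi'=1$ on $[2,\infty)$. The gradient of $R\psi(V/R)$ is bounded and has Lipschitz constant $O(1/R)$. Its drift is therefore at most $-c\mathbf 1_{V\ge2R}+o(1)$ as $R\to\infty$, uniformly in the state and along the sequence.

The stationary mean of this drift is zero, so the stationary distributions are tight. Every limit point solves the limiting balance equations. This proves pointwise convergence, and hence convergence in total variation.

(ii) Call a distribution \emph{mixed Poisson} if, conditionally on some $(Y_1,Y_2)$, its coordinates count the points of independent Poisson processes of rates $\lambda_j$ in $[0,Y_j]$. This class is preserved by a step of the uniformized chain.

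Indeed, a primary service adds $B_3$ to both $Y_1$ and $Y_2$. For a potential retrial from orbit $j$, condition on the first point $\xi$ of the $j$th process. If $\xi>Y_j$, the orbit is empty, and we replace $Y_j$ by $0$. Otherwise we replace $Y_j$ by $Y_j-\xi$ and then add $B_j$ to both coordinates.

Start the chain at $0$. The mixing distributions are tight because the mixtures converge. Hence the stationary distribution is mixed Poisson. The last assertion follows from the exponential moment obtained above. \hfill$\square$

\paragraph{Proof of Lemma \ref{l2}.}
As $y\to+\infty$, we have $\beta_j\to0$ and $\Delta\to\lambda+\theta$. For any fixed $a>0$ and large $y$, the kernel on $\ell_y$ is positive at $z_1=0$ and negative at $z_1=a$. So one zero $z^+$ tends to $(0,-\infty)$ with $z_1^+>0$. Symmetrically, $z^-\to(-\infty,0)$ with $z_2^->0$.

By Lemma~\ref{l1}(ii), $|F|\le1$ for $\Re z_1,\Re z_2\le1$, and $F(z_1,z_2)$ converges as $z_1\to-\infty$, uniformly for $|z_2|\le1$. In this limit \eqref{fe2} becomes
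\[
(\lambda+\theta)F(-\infty,z_2)=\theta_1f_2(z_2)+\theta_2f_1(-\infty).
\]
Thus $f_1(-\infty)=\theta_1F(0,0)/(\lambda+\theta_1)>0$. Also
\[
F_1(z^-)\to0,\qquad F_2(z^-)\to\frac{\theta_1f_2'(0)}{\lambda+\theta}>0.
\]
The symmetric statements hold at $z^+$, so the determinant has a positive limit. \hfill$\square$

\paragraph{Proof of Lemma \ref{l3}.}
The limit of $\kappa$ follows from \eqref{open}, from the terms $m_j/z_j$ as $z_j\to0$, and from $m_3\to\infty$ as $t\to\infty$. In the coordinates $\log z_j$, the function $\lambda+\theta-\kappa$ is the moment generating function of the interior jump measure of $X$. Its Hessian is positive definite. Its gradient at $z=(1,1)$ is non-zero, since $V_1$ has non-zero interior drift. Hence, in these coordinates, $O$ is an analytic convex oval with positive curvature. This gives the assertions about lines.

Parametrize the curve $a_2=0$ by $t$:
\[
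z_2=m_2(t),\qquad z_1=U(t):=1+\frac{t-\lambda_2(m_2(t)-1)}{\lambda_1}.
\]
On this curve, $\kappa=0$ if and only if $\theta_1+a_3>0$ and
\[
U(t)=U^*(t):=\frac{\theta_1m_1(t)}{\theta_1+\lambda(1-m_3(t))}.
\]
The function $U$ is strictly concave. Expanding $U^*$ as a geometric series shows that it is a moment generating function, hence convex. We have $U(0)=U^*(0)=1$, and \eqref{stab} gives
\[
U'(0)=\frac{1-\rho_2}{\lambda_1}>\bar b_1+\frac{\lambda\bar b_3}{\theta_1}=(U^*)'(0).
\]
Also $U-U^*\to-\infty$ at the right end of its interval of definition. So it has exactly one zero besides $t=0$, and this zero is positive and simple. The curve $a_2=0$ therefore crosses $O$ transversally there. Since $\partial a_2/\partial z_1\ne0$, the zero of $a_2$ on $O$ is simple. The proof for $a_1$ is the same. \hfill$\square$

\paragraph{Proof of Lemma \ref{l4}.}
For $|z_1|\ge1$ and $\Re y\ge-\eps_0$, with $\eps_0>0$ small, the equation $K=0$ is equivalent to
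\[
z_2=G(y,z_1):=\frac{\theta_2\beta_2}{\Delta-\theta_1\beta_1/z_1}
=\frac{\theta_2\beta_2}{\lambda+\theta}\sum_{i\ge0}\Big(\frac{\lambda\beta_3+\theta_1\beta_1/z_1}{\lambda+\theta}\Big)^i.
\]
On $\ell_y$ this becomes
\[
h(y,z_1):=y-\lambda+\lambda_1z_1+\lambda_2G(y,z_1)=0.
\]
The coefficients of $G$ in powers of $1/z_1$ are Laplace transforms of positive measures. Thus, for $|z_1|\ge\xi\ge1$,
\begin{equation}\label{dom}
|G(y,z_1)|\le G(\Re y,\xi),\qquad\lambda_2|G_y(y,z_1)|\le1-h_y(\Re y,\xi).
\end{equation}
For real arguments, $h$ is convex in each variable, and $h_y$ increases in each variable.

Put $\xi_0=\max\{1,\lambda\theta_1/(\lambda_1\theta)\}$. We have
\[
h(0,\xi)=\frac{(\xi-1)(\lambda_1\theta\xi-\lambda\theta_1)}{\theta\xi-\theta_1},
\]
which is negative for $1<\xi<\xi_0$ and zero at $\xi_0$. For $\xi\ge\xi_0$, the number $D=\theta-\theta_1/\xi$ satisfies $D\ge\theta_2$ and $\theta_1/(\xi D)\le\lambda_1/\lambda_2$. Hence
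\begin{equation}\label{slope}
1-h_y(0,\xi)=\frac{\lambda_2\theta_2}{D}\Big(\bar b_2+\frac{\lambda\bar b_3+\theta_1\bar b_1/\xi}{D}\Big)
\le\rho+\frac{\lambda\lambda_2\bar b_3}{\theta_2}<1.
\end{equation}

(i) Let $h(y,z_1)=0$, with $\Re y\ge0$ and $\xi=\Re z_1>1$. Taking real parts and using \eqref{dom} gives $h(\Re y,\xi)\ge0$. It follows that $h_y(\Re y,\xi)>0$: by convexity if $\xi<\xi_0$, and by \eqref{slope} otherwise.

By \eqref{dom}, $\lambda_2G(\cdot,z_1)$ has Lipschitz constant less than one on the half-plane $\{y':\Re y'\ge\Re y\}$. The zero is therefore simple and is the only one in that half-plane. If there were two zeros, applying this to the one with smaller real part would give a contradiction. Finally, $|z_2|\le G(0,\xi)<1$.

(ii) By \eqref{slope}, $h_y(-\eps,\xi_0)>0$ for small $\eps$, and so $h(-\eps,\xi_0)<0$. The convex function $h(-\eps,\cdot)$ tends to $+\infty$. It therefore has a unique zero $\zeta_1>\xi_0$, with positive derivative there, and it is positive on $(\zeta_1,\infty)$. This is a simple real zero of the quadratic on $\ell_{-\eps}$, so the other zero is real and has a smaller first coordinate. Implicit differentiation gives $dz_1^+/dy<0$.

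For real $\xi\ge\zeta_1$, \eqref{dom} shows that $h(\cdot,\xi)$ has at most one zero in $\Re y\ge-\eps$. By conjugation such a zero is real. But for real $y\ge-\eps$ we have $h(y,\xi)\ge h(-\eps,\xi)\ge0$, with equality throughout only at $(-\eps,\zeta_1)$.

Exchanging the classes selects the zero with the larger second coordinate, which is $z^-$. \hfill$\square$

\paragraph{Proof of Lemma \ref{l5}.}
Let $\mathcal C$ be the compact two-sheeted Riemann surface over the $y$-sphere, possibly disconnected, on which the zeros are single-valued. It has two points over $\infty$. At one of them,
\[
z_1\sim-y/\lambda_1,\qquad z_2\sim\theta_2\beta_2/(\lambda+\theta),
\]
and the other is symmetric. Every component of $\mathcal C$ contains one of these points, which proves the last assertion of the lemma. Over finite $y$ with $\Re y\ge0$, both coordinates are finite because $\Delta\ne0$.

Take $\eta$ from Lemma~\ref{l1}. Let $\mathcal A_1\subset\mathcal C$ consist of the point $(\infty,0)$ and the points with $\Re y\ge0$ and $\Re z_1\ge1+\eta/2$. This set is compact. By Lemma~\ref{l4}(i) and the expansion above, the map $z_1$ is injective on $\mathcal A_1$ and locally biholomorphic at each of its points. It is therefore injective on a symmetric neighbourhood $U_1$ of $\mathcal A_1$. We may assume that $|z_2|<1+\eta$ on $U_1$. The expression
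\[
-\frac{\theta_1(z_1-\beta_1)z_2f_2(z_2)}{\theta_2(z_2-\beta_2)z_1}
\]
then defines a single-valued meromorphic function of $z_1$ on $z_1(U_1)$. By \eqref{fe}, it agrees with $f_1$ wherever $\Re z_1<1+\eta$. This extends $f_1$ to
\[
\Omega_1=z_1(U_1)\cup\{\Re z<1+\eta\}.
\]
Define $U_2$ and $\Omega_2$ in the same way.

Every point of $\mathcal C$ over $\{\Re y\ge0\}\cup\{\infty\}$ lies in $U_1$, in $U_2$, or in the open set where $\Re z_1,\Re z_2<1+\eta$. On each of these sets, $z\in\Omega_1\times\Omega_2$ and $N=0$. By compactness of $\mathcal C$, their union contains all points over some connected neighbourhood $\mathcal U$ of $\{\Re y\ge0\}\cup\{\infty\}$. \hfill$\square$

\end{document}
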